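\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\Al}{\mathcal{A}}
\newcommand{\MM}{\mathcal{M}}
\newcommand{\Sn}{\mathcal{S}_n}
\newcommand{\one}{\mathbf{1}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}{Example}
\newtheorem{definition}{Definition}

\begin{document}
\title{On a necessary and sufficient condition for completeness in the correlated Bernoulli random graph model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Fishkind, Athreya, Meng, Lyzinski and Priebe proved that the disagreement vector of two correlated Bernoulli random graphs is complete and sufficient when the parameter space is nondegenerate. We prove the same conclusion under a weaker condition, and we show that the new condition is also necessary. Specifically, for any family of parameter spaces closed under relabeling and deleting vertices, the disagreement vector is complete for all graph sizes if and only if the condition holds for all graph sizes. For analytic latent position models, we determine the number of linearly independent estimable functions on $n$ vertices up to a factor $\exp(O(n))$, and we classify the models that have a complete sufficient statistic for every $n$. For instance, suppose that the edge correlation is known and the edge probabilities are $F(\langle z_i,z_j\rangle)$, with $F$ nonconstant and the positions unknown in dimension at least two. Then a complete sufficient statistic exists for every $n$ exactly when $F$ is not algebraic of degree one or two.

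\medskip
\noindent{\bf Keywords:} completeness, Lehmann--Scheff\'e, correlated random graphs, hereditary family, latent position model.
\end{abstract}

\section{Overview}

The correlated Bernoulli random graph model describes two graphs on the same $n$ vertices. Each of the $N=\binom n2$ vertex pairs has its own edge probability and its own correlation across the graphs. The model is widely used in the study of graph matching; see \cite{TotCor}. The \emph{disagreement vector} $\HH$ records whether each pair is an edge in neither graph, in exactly one, or in both.

The main theorem of Fishkind, Athreya, Meng, Lyzinski and Priebe \cite[Theorem 1]{Source} says that $\HH$ is complete and sufficient if the parameter space is \emph{nondegenerate}. This means that it contains an open $N$-dimensional set of edge probabilities with all correlations equal to zero. Conditioning an unbiased estimator on $\HH$, which they call \emph{balancing}, then gives the uniformly minimum variance unbiased (UMVU) estimator. They show by example that this can fail in a degenerate space, but they give no converse. Their hypothesis excludes every model in which the correlations are known to be positive. For large $n$ it also excludes every smooth model with a fixed number of parameters per vertex, such as latent space models \cite{HRH} and random dot product graphs \cite{RDPG}.

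The general theory of completeness goes somewhat further. The theorem of Landers and Rogge \cite{LR} handles product parameter spaces. Its extension by Kagan, Malinovsky and Mattner \cite[Theorem 1.1]{KMM}, applied to the components of $\HH$, handles spaces in which each pair's distribution can be varied enough while all the others are held fixed. It is also known that a complete statistic can have larger dimension than the parameter; see Messig and Strawderman \cite{MS} for quantal response models and Mattner \cite{Mattner} for order statistics. On a finite sample space, completeness and UMVU estimation are governed by the linear relations among the likelihood functions \cite{KK}. Here there are $3^N$ such functions, and the problem is to decide when they are independent.

{\bf The first group of results concerns general parameter spaces.} We define \emph{weak nondegeneracy}, a condition that involves one vertex pair at a time, and prove that it implies completeness (Theorem \ref{thm:suff}). This contains the theorem of \cite{Source} and the two extensions just described. Our main result, Theorem \ref{thm:main}, is the converse for every family of parameter spaces that is closed under relabeling and deleting vertices. It needs no smoothness or other regularity.

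{\bf The second group of results concerns analytic latent position models.} We attach to such a model an index $r\in\{1,2,3\}$, and show that its estimable functions form a space of dimension $r^N n^{\kappa n}\exp(O(n))$ for an integer $\kappa$ (Theorem \ref{thm:growth}). We then determine when any complete sufficient statistic exists (Theorem \ref{thm:class}). For inner product and distance models, the answer reduces to the algebraic degree of the link function (Theorem \ref{thm:link}).

Several ideas come from combinatorics. Our dimension estimates are linear-algebraic analogues of results on the number of graphs in hereditary classes \cite{BT} and in algebraically defined classes \cite{Sauermann}. For finite sets, our condition resembles the pseudo-cubes of Daniely and Shalev-Shwartz \cite{DS}, which were recently related to spaces of polynomials in \cite{HMMS}. The one combinatorial theorem we use is the zero-pattern bound of R\'onyai, Babai and Ganapathy \cite{RBG}.

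Section \ref{sec:model} sets up the model and the definitions. Section \ref{sec:results} states the results, with examples, and Section \ref{sec:pf} contains the proofs.

\section{Correlated Bernoulli Random Graphs}\label{sec:model}

Let $n\ge2$, let $E_n$ be the set of pairs in $[n]=\{1,\dots,n\}$, and let $\Al=\{0,\star,1\}$. For $e\in E_n$, the edge indicators $X_e$ and $Y_e$ of the two graphs are Bernoulli$(p_e)$ with correlation $\varrho_e\in[0,1]$. Different pairs are independent. Put
\begin{align*}
q_{e,0}&=(1-p_e)^2+\varrho_ep_e(1-p_e),\\
q_{e,\star}&=(1-\varrho_e)p_e(1-p_e),\\
q_{e,1}&=p_e^2+\varrho_ep_e(1-p_e),
\end{align*}
so that $q_{e,0}+2q_{e,\star}+q_{e,1}=1$ and $q_{e,\star}+q_{e,1}=p_e$. We identify a parameter $\theta$ with the array of vectors $q_e=(q_{e,a})_{a\in\Al}$. A \emph{parameter space} $\Theta$ is any set of such arrays.

The disagreement vector $\HH\in\Al^{E_n}$ has $\HH_e=X_e$ if $X_e=Y_e$, and $\HH_e=\star$ otherwise. Every sample point at which $\HH=h$ has probability
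\[
P_h(\theta)=\prod_{e\in E_n}q_{e,h_e}.
\]
Thus $\HH$ is always sufficient.

As in \cite{Source}, we call $\HH$ \emph{complete} if the zero function is the only $f:\Al^{E_n}\to\R$ with $\mathbb E_\theta f(\HH)=0$ for all $\theta\in\Theta$. This agrees with the usual almost-sure definition when $\Theta$ has \emph{full support}, meaning that every sample point has positive probability under some $\theta\in\Theta$.

Let $D(\Theta)$ be the dimension of the span of the functions $P_h$ on $\Theta$. This span consists of the functions that have unbiased estimators, and
\[
\HH\text{ is complete}\iff D(\Theta)=3^N.
\]
Since row rank equals column rank, $D(\Theta)$ is also the dimension of the span of the tensors $P(\theta)=\bigotimes_eq_e$, for $\theta\in\Theta$. In particular $D$ is monotone, and
\begin{equation}\label{eq:sub}
D(\Theta\cup\Theta')\le D(\Theta)+D(\Theta').
\end{equation}

\subsection{Weak nondegeneracy and hereditary families}

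\begin{definition}
A nonempty parameter space $\Psi$ is \emph{free} if the following holds for each pair $e$. Whenever $A_0,A_\star,A_1$ are real polynomials in the variables $q_{e',b}$ with $e'\ne e$, and
\[
A_0\,q_{e,0}+A_\star\, q_{e,\star}+A_1\,q_{e,1}=0\quad\text{on }\Psi,
\]
each of $A_0,A_\star,A_1$ vanishes on $\Psi$. A parameter space is \emph{weakly nondegenerate} if it has a free subset.
\end{definition}

For a parameter $\theta$ on $n$ vertices and an injection $\iota:[s]\to[n]$, let $\theta^\iota$ be the parameter on $s$ vertices whose vector at $\{i,j\}$ is $q_{\{\iota(i),\iota(j)\}}$.

\begin{definition}
Let $\Theta_n$ be a parameter space on $n$ vertices for each $n\ge2$. The family $(\Theta_n)$ is \emph{hereditary} if $\theta^\iota\in\Theta_s$ for all $2\le s\le n$, all $\theta\in\Theta_n$ and all injections $\iota:[s]\to[n]$.
\end{definition}

For example, suppose $(p_{ij},\varrho_{ij})$ is a fixed function of a global parameter, parameters attached to the vertices $i$ and $j$, and a parameter attached to the pair. If the function is symmetric in the two vertices, and each kind of parameter ranges freely over a fixed set, then the family is hereditary.

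\subsection{Analytic latent position models}

Let $Z$ and $U$ be nonempty connected open subsets of Euclidean spaces, where $U$ may be a single point. Let $p$ and $\varrho$ be real analytic functions on $Z\times Z\times U$, symmetric in the first two arguments, with $0<p<1$ and $0\le\varrho<1$. The \emph{analytic latent position model} is the hereditary family given by
\[
p_{ij}=p(z_i,z_j,u_{ij}),\qquad \varrho_{ij}=\varrho(z_i,z_j,u_{ij}),
\]
where the $z_i\in Z$ and the $u_{ij}=u_{ji}\in U$ are unknown parameters. We write $q_a(x,y,u)$, $a\in\Al$, for the three resulting positive analytic functions.

Call a function \emph{separable} if it is a finite sum $\sum_l\alpha_l(x)\beta_l(y)$ with analytic factors. The analytic functions on a connected open set form an integral domain, so the separable functions have a field of fractions $\FF$.

\begin{definition}
The \emph{index} $r\in\{1,2,3\}$ of the model is the dimension over $\FF$ of the span of $q_0,q_\star,q_1$.
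\end{definition}

Call two letters $a,b\in\Al$ \emph{equivalent} if $q_a/q_b=\phi(x)\phi(y)$ for a positive analytic function $\phi$ on $Z$. Let $c$ be the number of equivalence classes; clearly $r\le c$. Choose a representative in each class, write $\bar a$ for the representative of $a$, and define $\phi_a>0$ by $q_a=\phi_a(x)\phi_a(y)q_{\bar a}$. Applying the bar componentwise, we have
\begin{equation}\label{eq:factor}
P_h=P_{\bar h}\prod_{i=1}^n\Phi_{i,h}(z_i),\qquad\text{where }\ \Phi_{i,h}=\prod_{j\ne i}\phi_{h_{ij}}.
\end{equation}
Let $T$ be the statistic that records $\bar\HH$ and each of the functions $\Phi_{i,\HH}$ up to a constant factor. Note that $\Phi_{i,\HH}$ depends only on how often each letter occurs at vertex $i$. If $c=3$, then $T$ is just $\HH$.

\section{The Results}\label{sec:results}

We begin with general parameter spaces.

\begin{theorem}\label{thm:suff}
If $\Theta$ is weakly nondegenerate, then $\HH$ is complete and sufficient.
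\end{theorem}

\begin{theorem}\label{thm:main}
For a hereditary family $(\Theta_n)$, the following are equivalent.
\begin{itemize}
\item[\bf a)] $\HH$ is complete and sufficient for every $\Theta_n$.
\item[\bf b)] Every $\Theta_n$ is weakly nondegenerate.
\end{itemize}
If they fail, then there is $\gamma>0$ with $D(\Theta_n)\le3^N\exp(-\gamma n^2)$ for all large $n$.
\end{theorem}

\begin{corollary}\label{cor:bal}
Let $(\Theta_n)$ be a hereditary family of spaces with full support. Then condition {\bf b)} holds if and only if, for every $n$ and every statistic $S$, the balanced statistic $\mathbb E(S\mid\HH)$ is the UMVU estimator of $\mathbb E_\theta S$.
\end{corollary}

These results are proved in Sections \ref{sec:suff} and \ref{sec:main}.

\begin{example}\label{ex:fibre}
Suppose $\Psi$ is nonempty and that, for each $\theta\in\Psi$ and each $e$, the points of $\Psi$ that agree with $\theta$ away from $e$ have vectors $q_e$ spanning $\R^3$. This is the case covered by applying \cite{KMM} componentwise. The coefficients $A_a$ are constant on each such set of points, so $\Psi$ is free.

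For fixed $\varrho_e<1$, the coordinates of $q_e$ span the polynomials in $p_e$ of degree at most two. Hence every open box of edge probabilities with fixed correlations $\varrho_e<1$ is free. Taking all $\varrho_e=0$ shows that nondegenerate spaces are weakly nondegenerate.
\end{example}

\begin{example}
Weak nondegeneracy is not a restatement of completeness, and the converse in Theorem \ref{thm:main} needs heredity. Let $n\ge3$, and let $\Theta$ consist of $3^N$ points whose tensors $P(\theta)$ are linearly independent. Then $\HH$ is complete. After a small perturbation, the points have distinct values of $p_{13}$. By interpolation, $q_{12,1}$ agrees on $\Theta$ with a polynomial $A$ in $p_{13}$, and so
\[
A\,q_{12,0}+2A\,q_{12,\star}+(A-1)\,q_{12,1}=0\quad\text{on }\Theta.
\]
The three coefficients have no common zero, so no subset of $\Theta$ is free.
\end{example}

We turn to latent position models.

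\begin{theorem}\label{thm:growth}
For an analytic latent position model of index $r$, there is an integer $\kappa\ge0$ such that
\[
\log D(\Theta_n)=\binom n2\log r+\kappa\, n\log n+O(n).
\]
If $r=3$, then every $\Theta_n$ is free, and $\HH$ is complete for every $n$. If $r<3$, then $\HH$ is incomplete for all large $n$.
\end{theorem}

The integer $\kappa$ is a transcendence degree, defined in Section \ref{sec:growth}. When $\HH$ is incomplete, a coarser sufficient statistic may still be complete. The next theorem says when this happens.

\begin{theorem}\label{thm:class}
In an analytic latent position model, $T$ is minimal sufficient. It is complete for every $n$ in each of the following cases.
\begin{itemize}
\item[\bf a)] $r=c\ge2$.
\item[\bf b)] $c=1$ and, with $0$ as the representative letter, $\phi_\star$ and $\phi_1$ are algebraically independent over $\R$.
\item[\bf c)] $c=1$ and, with $0$ as the representative letter, $\phi_\star^{\,i}\phi_1^{\,j}$ is constant for some integers $(i,j)\ne(0,0)$.
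\end{itemize}
In every other case, no complete sufficient statistic exists once $n$ is large.
\end{theorem}

\begin{theorem}\label{thm:link}
Let $d\ge2$, let $Z\subseteq\R^d$ be nonempty, connected and open, and let $\tau(x,y)$ be either $\langle x,y\rangle$ or $\|x-y\|^2$. Let $F$ be a nonconstant analytic function, with values in $(0,1)$, on an open interval containing $\tau(Z\times Z)$. Suppose $p_{ij}=F(\tau(z_i,z_j))$ with the $z_i\in Z$ unknown.
\begin{itemize}
\item[\bf a)] If all $\varrho_{ij}$ equal a known $\varrho\in[0,1)$, then $\HH$ is complete for every $n$ if and only if $1,F,F^2$ are linearly independent over the rational functions.
\item[\bf b)] If the $\varrho_{ij}$ are separate unknown parameters in $(0,1)$, then $\HH$ is complete for every $n$ if and only if $F$ is not a rational function.
\end{itemize}
In either case, if the condition on $F$ fails, then no complete sufficient statistic exists once $n$ is large.
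\end{theorem}

Theorems \ref{thm:growth}, \ref{thm:class} and \ref{thm:link} are proved in Sections \ref{sec:growth}, \ref{sec:class} and \ref{sec:link}.

\begin{example}
Let $p_{ij}=F(\langle z_i,z_j\rangle)$ with $z_i\in\R^2$, where $F$ is the logistic or the normal distribution function, and let $\varrho<1$ be known. At $-\infty$, $F$ is positive and decays faster than every power, so it is not algebraic. Hence $\HH$ is complete for every $n$, although there are only $2n$ parameters.

For $n\ge6$, no subset of this parameter space is of the kind in Example \ref{ex:fibre}. Indeed, the off-diagonal $3\times3$ minors of the matrix $(F^{-1}(p_{ij}))$ vanish. On a subset of that kind, the squarefree monomials in these entries would be linearly independent, by Lemma \ref{lem:peel} below.
\end{example}

\begin{example}
Random dot product graphs have $F(t)=t$. In both settings of Theorem \ref{thm:link}, they have no complete sufficient statistic for large $n$. For $p_{ij}=(2+\|z_i-z_j\|^2)^{-\beta}$ with $\beta>0$, the two settings differ. In setting {\bf a)}, $\HH$ is complete for every $n$ exactly when $2\beta$ is not an integer. In setting {\bf b)}, this holds exactly when $\beta$ is not an integer.
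\end{example}

\section{Proofs of the Results in Section \ref{sec:results}}\label{sec:pf}

\subsection{Proof of Theorem \ref{thm:suff}}\label{sec:suff}

We remove one factor at a time, as in the classical arguments for product models \cite{LR,KMM}.

\begin{lemma}\label{lem:peel}
Let $\mathcal C$ be a ring of real functions on a nonempty set, containing the constants. For each $e$ in a finite set $E$, let $(g_{e,a})_{a\in L_e}$ be finitely many functions on the same set. Suppose that, for each $e$, these functions are linearly independent over the ring generated by $\mathcal C$ and the $g_{e',b}$ with $e'\ne e$. Then the products $\prod_eg_{e,h_e}$, for $h\in\prod_eL_e$, are linearly independent over $\mathcal C$.
\end{lemma}

\begin{proof}
We use induction on $|E|$, the empty case being trivial. Suppose that $\sum_h\lambda_h\prod_eg_{e,h_e}=0$ with $\lambda_h\in\mathcal C$. Fix $e$ and group the terms by the value of $h_e$. The hypothesis at $e$ gives
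\[
\sum_{h:\,h_e=a}\lambda_h\prod_{e'\ne e}g_{e',h_{e'}}=0\qquad\text{for each }a\in L_e.
\]
The hypothesis also holds for $E\setminus\{e\}$, so every $\lambda_h$ is zero.
\end{proof}

Apply the lemma to the functions $q_{e,a}$ on a free subset $\Psi\subseteq\Theta$, with $\mathcal C$ the constants. It gives $D(\Theta)\ge D(\Psi)=3^N$, which proves Theorem \ref{thm:suff}. \qed

\subsection{Proof of Theorem \ref{thm:main} and Corollary \ref{cor:bal}}\label{sec:main}

We will show that a minimal complete hereditary subfamily consists of free sets. Given a relation at one pair, we split the parameters according to how often a coefficient of the relation is nonzero. The following two lemmas bound the dimensions of the two parts.

\subsubsection{Two dimension bounds}

\begin{lemma}\label{lem:pack}
Let $\Psi$ be a parameter space on $t\ge2$ vertices with $D(\Psi)<3^{\binom t2}$. There are $\eta,\gamma>0$ with the following property. Let $\Omega_n$ be the set of all parameters $\theta$ on $n$ vertices such that $\theta^\iota\notin\Psi$ for at most a fraction $\eta$ of the injections $\iota:[t]\to[n]$. Then $D(\Omega_n)\le3^N\exp(-\gamma n^2)$ for all large $n$.
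\end{lemma}

\begin{proof}
Take a maximal family of injections $\iota_1,\dots,\iota_M:[t]\to[n]$ whose images pairwise share at most one vertex. Every $t$-subset of $[n]$ shares a pair with one of these images. Hence $M\binom t2\binom{n-2}{t-2}\ge\binom nt$, which says that $M\ge N/\binom t2^2$.

Let $\theta\in\Omega_n$. If $\pi$ is a uniformly random permutation of $[n]$, then each $\pi\circ\iota_k$ is a uniformly random injection. By averaging, there are a permutation $\pi$ and a set $J\subseteq[M]$ with $|J|\le\eta M$ such that
\[
\theta^{\pi\circ\iota_k}\in\Psi\qquad\text{for all }k\notin J.
\]
Fix $\pi$ and $J$, and consider all $\theta$ with this property. The $M$ images contain disjoint sets of pairs, so they give separate tensor factors of $P(\theta)$. For $k\notin J$, the $k$th factor lies in a fixed proper subspace. These $P(\theta)$ therefore span a space of dimension at most $3^N\beta^{(1-\eta)M}$, where $\beta=1-3^{-\binom t2}$.

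For $\eta<1$, the number of choices of $J$ is at most $\eta^{-\eta M}(1+\eta)^M\le(3/\eta)^{\eta M}$. By \eqref{eq:sub},
\[
D(\Omega_n)\le3^N\,n!\,\big[(3/\eta)^\eta\beta^{1-\eta}\big]^M.
\]
The bracket tends to $\beta<1$ as $\eta\to0$. Since $M\ge N/\binom t2^2$ and $\log n!=o(n^2)$, any sufficiently small $\eta$ works.
\end{proof}

The second bound uses the following result of \cite{RBG}. If $f_1,\dots,f_m$ are real polynomials of degree at most $\delta$ in $v$ variables, then at most $\binom{m\delta+v}{v}$ distinct sets $\{k:f_k(\xi)\ne0\}$ occur as $\xi$ ranges over $\R^v$.

\begin{lemma}\label{lem:anchor}
Let $(\Psi_n)$ be hereditary, and suppose that
\begin{equation}\label{eq:rel}
\sum_{b\in\Al}A_b\,q_{12,b}=0\quad\text{on }\Psi_s,
\end{equation}
where the $A_b$ are polynomials in the variables of the pairs other than $\{1,2\}$. Fix $a\in\Al$ and $\varepsilon>0$. Let $\Lambda_n$ be the set of $\theta\in\Psi_n$ such that $A_a(\theta^\iota)\ne0$ for at least a fraction $\varepsilon$ of the injections $\iota:[s]\to[n]$. Then $D(\Lambda_n)=o(3^N)$.
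\end{lemma}

\begin{proof}
Let $\delta\ge1$ bound the degrees of the $A_b$. Consider a tuple $w=(w_3,\dots,w_s)$ of distinct vertices, which is empty if $s=2$. Let $\xi\in\R^v$ list the entries of $\theta$ at the pairs that meet $w$. Then $v\le3sn$.

For distinct vertices $i,j$ outside $w$, let $\iota$ be the injection with values $i,j,w_3,\dots,w_s$. Every pair in $[s]$ other than $\{1,2\}$ meets $\{3,\dots,s\}$. Hence $A_b(\theta^\iota)$ is a polynomial $A_b^{ij}(\xi)$ in $\xi$ alone, of degree at most $\delta$. Put
\[
G=\{(i,j):A_a^{ij}(\xi)\ne0\},\qquad B=\binom{\delta n^2+v}{v}.
\]
For each $w$, at most $B$ sets $G$ occur, and $\log B=O(n\log n)$. By averaging, every $\theta\in\Lambda_n$ has some $w$ for which $|G|\ge\varepsilon(n-s)^2$.

Fix such $w$ and $G$, and consider the $\theta\in\Psi_n$ that give this $G$. Let $G'$ be the set of unordered pairs underlying $G$, and choose for each of them an orientation $(i,j)\in G$. Write $\one_b$ for the standard basis vectors of $\R^{\Al}$. By heredity, \eqref{eq:rel} holds at $\theta^\iota$. Solving it for $q_{ij,a}$ gives, for each pair in $G'$,
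\[
q_{ij}=\sum_{b\ne a}\frac{q_{ij,b}}{A_a^{ij}(\xi)}\Big(A_a^{ij}(\xi)\,\one_b-A_b^{ij}(\xi)\,\one_a\Big).
\]
For pairs outside $G'$, expand $q_e$ in the standard basis. Multiplying out, we find that $P(\theta)$ is a linear combination of the values at $\xi$ of $2^{|G'|}3^{N-|G'|}$ tensor-valued polynomials. These polynomials do not depend on $\theta$, and they have degree at most $\delta n^2$. Each has at most $B$ coefficients, and its values lie in the span of those coefficients.

Summing over $w$ and $G$ with \eqref{eq:sub}, we obtain
\[
D(\Lambda_n)\le n^sB^2\,3^N(2/3)^{\varepsilon(n-s)^2/2}=o(3^N).\qedhere
\]
\end{proof}

\subsubsection{Proof of Theorem \ref{thm:main}}

Theorem \ref{thm:suff} shows that {\bf b)} implies {\bf a)}. If {\bf a)} fails for $\Theta_t$, apply Lemma \ref{lem:pack} with $\Psi=\Theta_t$. By heredity $\Theta_n\subseteq\Omega_n$, and this gives the last assertion of the theorem.

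Now assume {\bf a)}. Call a family $(\Psi_n)$ \emph{admissible} if it is hereditary, each $\Psi_n$ is the intersection of $\Theta_n$ with a real algebraic subset of $\R^{3N}$, and $D(\Psi_n)=3^N$ for every $n$. The family $(\Theta_n)$ itself is admissible.

Consider a nonempty chain of admissible families, ordered by inclusion. By the Hilbert basis theorem, for each fixed $n$ the sets $\Psi_n$ in the chain have a smallest member. The intersection of the chain is hereditary, and at each $n$ it equals that smallest member. So it is admissible. Zorn's lemma now gives a minimal admissible family $(\Psi_n)$. Its members are nonempty, and we claim that they are all free.

By symmetry, it suffices to consider a relation of the form \eqref{eq:rel} on some $\Psi_s$. Fix $a\in\Al$ and put
\[
\Psi'_n=\{\theta\in\Psi_n:\ A_a(\theta^\iota)=0\text{ for every injection }\iota:[s]\to[n]\}.
\]
This family is hereditary, and each member is the intersection of $\Theta_n$ with an algebraic set.

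Suppose that $D(\Psi'_t)<3^{\binom t2}$ for some $t$. Take $\eta$ and $\Omega_n$ from Lemma \ref{lem:pack} applied to $\Psi'_t$, and take $\Lambda_n$ from Lemma \ref{lem:anchor} with $\varepsilon=\eta/t^s$. Let $\theta\in\Psi_n\setminus\Lambda_n$, and let $\sigma:[t]\to[n]$ be a uniformly random injection. Then $\theta^\sigma\in\Psi_t$. It lies outside $\Psi'_t$ only if $A_a(\theta^{\sigma\circ\iota})\ne0$ for one of the at most $t^s$ injections $\iota:[s]\to[t]$. Each $\sigma\circ\iota$ is uniformly distributed, so this has probability at most $t^s\varepsilon=\eta$. Thus $\theta\in\Omega_n$. The two lemmas give
\[
3^N=D(\Psi_n)\le D(\Lambda_n)+D(\Omega_n)=o(3^N),
\]
which is impossible.

Hence $(\Psi'_n)$ is admissible, and minimality gives $\Psi'_s=\Psi_s$. So $A_a$ vanishes on $\Psi_s$. Since $a$ was arbitrary, $\Psi_s$ is a free subset of $\Theta_s$. \qed

\subsubsection{Proof of Corollary \ref{cor:bal}}

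If $\HH$ is complete, balanced statistics are UMVU by the Lehmann--Scheff\'e theorem \cite{LS}. Otherwise, some $S=f(\HH)$ with $f\ne0$ has mean zero throughout $\Theta_n$. Balancing leaves $S$ unchanged, and by full support $S$ has positive variance for some $\theta$. The constant $0$ has the same mean and no variance, so $S$ is not UMVU. Now apply Theorem \ref{thm:main}. \qed

\subsection{Proof of Theorem \ref{thm:growth}}\label{sec:growth}

\subsubsection{Preliminaries}

Let $\Sn$ be the ring of finite sums of products $\prod_{i=1}^nf_i(z_i)$ with each $f_i$ analytic.

\begin{lemma}\label{lem:freeze}
Let $L\subseteq\Al$ be such that $(q_b)_{b\in L}$ is linearly independent over $\FF$. Then the $P_h$ with $h\in L^{E_n}$ are linearly independent over $\Sn$. If $L=\Al$, then $\Theta_n$ is free.
\end{lemma}

\begin{proof}
Let $e=\{i,j\}$, and suppose $\sum_{b\in L}A_bq_{e,b}=0$, with each $A_b$ in the ring generated by $\Sn$ and the $q_{e',a}$ for $e'\ne e$. Fix all variables except $z_i$, $z_j$ and $u_{ij}$. No other pair contains both $i$ and $j$, and no other pair involves $u_{ij}$. So each $A_b$ becomes a separable function of $(z_i,z_j)$, and must vanish. The fixed values were arbitrary, so each $A_b$ is identically zero. This proves the second assertion, and the first follows from Lemma \ref{lem:peel}.
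\end{proof}

The lemma settles the case $r=3$. The assertion for $r<3$ follows from the formula for $D_n:=D(\Theta_n)$, which we now prove.

Choose $L$ with $|L|=r$ such that $(q_b)_{b\in L}$ is a basis of the span of $q_0,q_\star,q_1$ over $\FF$. Write
\[
q_a=\sum_{b\in L}R_{ab}\,q_b,\qquad R_{ab}\in\FF.
\]
The $R_{ab}$ are unique, so they are symmetric in $x$ and $y$. Choose a separable $A\ne0$ such that every $AR_{ab}$ is separable. Call $y\in Z$ \emph{good} if $A(\cdot,y)$ is not identically zero. The good points form a dense open set.

Let $\MM$ be the field of fractions of the analytic functions on $Z$. Let $K\subseteq\MM$ be the field generated over $\R$ by all $R_{ab}(\cdot,y)$ with $y$ good, and define
\[
\kappa=\text{the transcendence degree of }K\text{ over }\R.
\]
This is finite, because $K$ lies in the field generated by the finitely many functions of $x$ that appear in separable expressions for $A$ and the $AR_{ab}$.

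\subsubsection{The upper bound}

We identify the real tensor product $\MM\otimes\MM$ with the ring of finite sums $\sum_l\alpha_l(x)\beta_l(y)$, where $\alpha_l,\beta_l\in\MM$. We first show that each $R=R_{ab}$ is a quotient of two elements of $K\otimes K$.

Write $R=B/C$ with $B,C\in\MM\otimes\MM$. Write $C=\sum_l\alpha_l\otimes\beta_l$ with the $\beta_l$ linearly independent over $\R$ and $\alpha_1\ne0$. Choose a $K$-linear map $\pi:\MM\to K$ with $\pi(\alpha_1)\ne0$. Put $B'=(\pi\otimes\mathrm{id})B$ and $C'=(\pi\otimes\mathrm{id})C$, so that $C'\ne0$. For $y$ in a dense open set,
\[
B(\cdot,y)=R(\cdot,y)\,C(\cdot,y)\quad\text{and}\quad R(\cdot,y)\in K.
\]
Applying $\pi$ gives $B'(\cdot,y)=R(\cdot,y)C'(\cdot,y)$ for these $y$. Hence $R=B'/C'$ with $B',C'\in K\otimes\MM$. Since $R$ is symmetric, the same argument applies in the second variable, and it leaves the first factors in $K$. This proves the claim.

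Taking a common denominator, we obtain a nonzero $C\in K\otimes K$ and a finite-dimensional real subspace $V\subseteq K$ with $CR_{ab}\in V\otimes V$ for all $a,b$. Let $V^k$ be the span of the products of $k$ elements of $V$. The algebra $\R[V]$ has Krull dimension at most $\kappa$, so its Hilbert function gives $\dim V^k=O(k^\kappa)$.

Each vertex lies in $n-1$ pairs. Therefore every function $P_h\prod_{i<j}C(z_i,z_j)$ lies in the span of the functions
\[
P_{h'}\prod_{i=1}^nf_i(z_i),\qquad h'\in L^{E_n},\quad f_i\in V^{n-1}.
\]
It follows that $D_n\le r^N(\dim V^{n-1})^n\le r^Nn^{\kappa n}\exp(O(n))$.

\subsubsection{The lower bound}

Lemma \ref{lem:freeze} gives $D_n\ge r^N$, so we may assume $\kappa\ge1$. Let $R_a$ be the vector $(R_{ab})_{b\in L}$, and put
\[
G_a=AR_a,\qquad G_h=\bigotimes_{i<j}G_{h_{ij}}(z_j,z_i).
\]
The coordinates of $G_h$ lie in $\Sn$. They are the coefficients of $P_h\prod_{i<j}A(z_j,z_i)$ with respect to the $P_{h'}$, $h'\in L^{E_n}$. By Lemma \ref{lem:freeze}, the $G_h$ satisfy the same real linear relations as the $P_h$, so they span a space of dimension $D_n$.

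For $y=(y_1,\dots,y_k)\in Z^k$, consider the functions
\begin{equation}\label{eq:star}
x\longmapsto G_{a_1}(x,y_1)\otimes\dots\otimes G_{a_k}(x,y_k),\qquad\mathbf a=(a_1,\dots,a_k)\in\Al^k.
\end{equation}
Let $m_k$ be the maximum, over $y$, of the dimension of their real span. With $D_1=1$, we claim that
\begin{equation}\label{eq:rec}
D_{k+1}\ge m_kD_k.
\end{equation}
Choose $m_k$ words $\mathbf a$ whose functions \eqref{eq:star} are independent at some $y$. This independence is witnessed by a determinant that is analytic in $y$, so it holds on a dense set of $y$. Choose also $D_k$ arrays $h$ on $k$ vertices with independent $G_h$. Each pair $(\mathbf a,h)$ defines an array on $k+1$ vertices, where the new vertex has position $x$. Suppose the corresponding functions satisfy a relation with coefficients $\lambda_{\mathbf a,h}$. For each $\mathbf a$ we then have $\sum_h\lambda_{\mathbf a,h}G_h(y)=0$ on a dense set of $y$, and hence for all $y$. So every $\lambda_{\mathbf a,h}$ is zero, which proves \eqref{eq:rec}.

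It remains to estimate $m_k$. Choose a transcendence basis of $K$ from among its generators, say
\[
t_s=R_{a(s)b(s)}(\cdot,y^{(s)}),\qquad s=1,\dots,\kappa.
\]
Let $\ell=\lfloor k/(r\kappa)\rfloor$. In $[k]$, take $\kappa\ell$ disjoint blocks of size $r$, with $\ell$ blocks of each type $s$. Set $y_j=y^{(s)}$ throughout the blocks of type $s$, and give the remaining $y_j$ arbitrary good values. Dividing by $\prod_jA(x,y_j)$, we may replace $G_a$ by $R_a$ in \eqref{eq:star}.

For $b\in L$, the vector $R_b$ is the standard basis vector $\one_b$ of $\R^L$. So the span of the functions from a single block contains every constant tensor in $(\R^L)^{\otimes r}$. Let $\omega\ne0$ be the antisymmetrization of $\bigotimes_{b\in L}\one_b$. In a block of type $s$, take the word that lists $L$, replace $b(s)$ by $a(s)$, and antisymmetrize over the positions. The result is $t_s\omega$, which therefore also lies in the span of that block.

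In each block use a basis of $(\R^L)^{\otimes r}$ containing $\omega$, and elsewhere use the standard basis. This gives a product basis of $(\R^L)^{\otimes k}$. Suppose a member of this basis has the factor $\omega$ in exactly $j_s$ blocks of type $s$. Then its product with $t_1^{i_1}\cdots t_\kappa^{i_\kappa}$ lies in the span whenever $0\le i_s\le j_s$ for all $s$. All these products are linearly independent over $\R$, because the $t_s$ are algebraically independent. For a uniformly random member of the basis, the $j_s$ are independent with mean $\ell/r^r$. Hence
\[
m_k\ge r^k\Big(1+\frac{\ell}{r^r}\Big)^{\kappa}\ge r^k\Big(\frac{k}{81\kappa}\Big)^{\kappa}.
\]
By \eqref{eq:rec}, $D_n\ge r^N((n-1)!)^\kappa(81\kappa)^{-\kappa(n-1)}$. Stirling's formula completes the proof of Theorem \ref{thm:growth}. \qed

\subsection{Proof of Theorem \ref{thm:class}}\label{sec:class}

All sample points have positive probability. So a minimal sufficient statistic is one that identifies exactly those sample points whose likelihood functions are proportional \cite{LS}.

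If $h$ and $h'$ give the same value of $T$, then $P_h$ and $P_{h'}$ are proportional by \eqref{eq:factor}. Conversely, suppose they are proportional. Fixing all variables except $z_i$, $z_j$ and $u_{ij}$ shows that $q_{h_{ij}}/q_{h'_{ij}}=\alpha(x)\beta(y)$ with $\alpha$ and $\beta$ positive and analytic. By symmetry, $\beta$ is a constant multiple of $\alpha$, so the two letters are equivalent. Thus $\bar h=\bar h'$. By \eqref{eq:factor}, each $\Phi_{i,h}/\Phi_{i,h'}$ is then constant. This proves that $T$ is minimal sufficient.

Since $T$ is a function of every sufficient statistic, and a function of a complete statistic is complete, a complete sufficient statistic exists if and only if $T$ is complete. If $T$ takes $M_n$ values, this happens if and only if $D_n=M_n$.

\emph{The three listed cases.} In each of them $r=c$, so the $q_b$ with $b$ a representative are independent over $\FF$. Fix $z_0\in Z$, and let $\Gamma$ be the multiplicative group generated by the functions $\phi_a/\phi_a(z_0)$. It is generated by $3-c$ elements, and it is torsion-free because its elements are positive.

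The elements of $\Gamma$ are linearly independent over $\R$. Indeed, in cases {\bf a)} and {\bf c)}, $\Gamma$ has rank at most one. It is then trivial, or consists of the integer powers of one function that takes infinitely many values. In case {\bf b)}, it consists of the Laurent monomials in two algebraically independent functions.

Consider a real linear relation among the $P_h$, with one $h$ for each value of $T$. By \eqref{eq:factor} and Lemma \ref{lem:freeze}, it splits into one relation for each value of $\bar h$. Up to constant factors, each of these is a relation among products $\prod_ig_i(z_i)$ for distinct tuples $(g_1,\dots,g_n)\in\Gamma^n$. Such products are linearly independent. So the relation is trivial, and $T$ is complete.

\emph{The other cases.} If $r<c$, then Theorem \ref{thm:growth} gives $D_n<c^N\le M_n$ for large $n$.

The remaining possibility is that $c=1$ while {\bf b)} and {\bf c)} both fail. With $L=\{0\}$ we have $K=\R(\phi_\star,\phi_1)$. Since {\bf b)} fails, $\kappa\le1$, and so $\log D_n\le n\log n+O(n)$. Since {\bf c)} fails, $T$ records exactly the number of $\star$'s and the number of $1$'s at each vertex.

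To count the values of $T$, we compare with the model on $Z=(0,1)\times(1,2)$ in which
\[
q_0:q_\star:q_1=1:x_1y_1:x_2y_2.
\]
This is a valid model, since $q_\star>0$ and $\varrho\,p(1-p)=q_0q_1-q_\star^2>0$. It has the same statistic $T$, it falls under {\bf b)}, and it has $r=1$ and $\kappa=2$. By Theorem \ref{thm:growth}, $\log M_n=2n\log n+O(n)$. Hence $D_n<M_n$ for large $n$ in the original model. \qed

\subsection{Proof of Theorem \ref{thm:link}}\label{sec:link}

The main step is a rescaling argument, which turns separable coefficients into polynomial ones.

\begin{lemma}\label{lem:scale}
Let $Z,Z'\subseteq\R^d$ be connected open sets, where $d\ge2$, and let $\tau$ be as in Theorem \ref{thm:link}. Let $F$ be analytic on an open interval containing $\tau(Z\times Z')$. Suppose that
\[
\sum_{j=0}^JA_j(x,y)F(\tau(x,y))^j=0\quad\text{on }Z\times Z',
\]
where the $A_j$ are separable and not all zero. Then $1,F,\dots,F^J$ are linearly dependent over the real polynomials.
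\end{lemma}

\begin{proof}
Choose a point $(x_0,y_0)$ with $x_0\ne y_0$ at which some $A_j$ is nonzero, and put $t_0=\tau(x_0,y_0)$. For the inner product, take a unit vector $\nu\perp x_0$, and let $y$ move along the line through $y_0$ in direction $\nu$. For the squared distance, take a unit vector $\nu\perp y_0-x_0$, and let $y$ move on the sphere through $y_0$ with center $x_0$. In both cases
\[
\tau(x_0+s\nu,y)=t_0+\alpha s+\lambda s^2.
\]
Here $(\alpha,\lambda)$ is $(\langle\nu,y\rangle,0)$ in the first case and $(2\langle\nu,x_0-y\rangle,1)$ in the second. As $y$ moves near $y_0$, $\alpha$ takes infinitely many values, while some $A_j(x_0,y)$ remains nonzero.

By separability, the Taylor series of the functions $s\mapsto A_j(x_0+s\nu,y)$ lie in a finite-dimensional space that does not depend on $y$. By Gaussian elimination, this space has a basis
\[
v_l(s)=s^{k_l}+\text{higher powers of }s,\qquad k_1<\dots<k_m.
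\]
For infinitely many $\alpha\ne0$, the $m(J+1)$ series $v_l(s)F(t_0+\alpha s+\lambda s^2)^j$ are therefore linearly dependent over $\R$.

Put $\varepsilon=1/\alpha$ and make the invertible change of variable $t=\alpha s+\lambda s^2$. Then $s=\varepsilon S$, where $S$ is the series in $t$ without constant term that solves $S=t-\lambda\varepsilon^2S^2$. The coefficients of $S$ are polynomials in $\varepsilon$, and $S=t$ at $\varepsilon=0$. Hence the coefficients of
\[
w_l(t)=\varepsilon^{-k_l}v_l(\varepsilon S)
\]
are polynomials in $\varepsilon$, and $w_l=t^{k_l}$ at $\varepsilon=0$.

The series $w_l(t)F(t_0+t)^j$ are linearly dependent for infinitely many $\varepsilon$. Every minor of order $m(J+1)$ of their coefficient matrix is a polynomial in $\varepsilon$, so it vanishes identically. Setting $\varepsilon=0$ shows that the series $t^{k_l}F(t_0+t)^j$ are linearly dependent. Since the $k_l$ are distinct, this is a nontrivial relation with polynomial coefficients near $t_0$. By analyticity it holds on the whole interval.
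\end{proof}

The converse of the lemma is immediate, because a nonzero polynomial in $\tau$ is a nonzero separable function.

In setting {\bf a)}, the vector $(q_0,q_\star,q_1)$ is obtained from $(1,p,p^2)$ by a constant invertible matrix. So $r=3$ exactly when $1,F,F^2$ are independent over the rational functions. In setting {\bf b)}, take $U=(0,1)$ and $\varrho=u$. The vector is then obtained in the same way from $(1,p,(1-u)p(1-p))$. Elements of $\FF$ do not depend on $u$, so the third function cannot occur in a relation over $\FF$. So $r=3$ exactly when $F$ is not rational. Both equivalences now follow from Theorem \ref{thm:growth}.

By Theorem \ref{thm:class}, the last assertion follows once we show that $c=3$. Suppose that $q_a/q_b=\phi(x)\phi(y)$ with $a\ne b$. For fixed $u$, we have $\log(q_a/q_b)=g(\tau)$ with $g$ analytic. The matrix of mixed derivatives in $x$ and $y$ must vanish, so
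\[
g''(\tau)\,(\nabla_x\tau)(\nabla_y\tau)^{\mathsf T}+\mu\,g'(\tau)\,I_d=0,
\]
where $\mu$ is $1$ for the inner product and $-2$ for the squared distance. The first matrix has rank at most one and $d\ge2$, so $g'(\tau)=0$ throughout. Thus $\phi$ is constant, and $q_a$ is a constant multiple of $q_b$. But $p$ is nonconstant, so the previous paragraph shows that $q_0,q_\star,q_1$ are linearly independent over $\R$. This contradiction gives $c=3$. \qed

\begin{remark}
The proof of Lemma \ref{lem:freeze} is unchanged if each $z_i$ has its own domain. This covers the distance model of \cite{HRH}, in which $p_{ij}=1/(1+\exp(\|z_i-z_j\|-\alpha))$ is not analytic on the diagonal. Fix $\alpha$ and $\varrho<1$, and confine the $z_i$ to disjoint open balls in $\R^d$, $d\ge2$. The function $F(t)=1/(1+\exp(\sqrt t-\alpha))$ is not algebraic, since it decays faster than every power. By Lemmas \ref{lem:scale} and \ref{lem:freeze}, the resulting subset of the parameter space is free. So $\HH$ is complete for every $n$.
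\end{remark}

\section{Summary and future directions}

Weak nondegeneracy implies completeness of the disagreement vector, and for hereditary families the two are equivalent when required at every graph size. Under full support, this identifies the families in which balancing always yields UMVU estimators. For analytic latent position models, the condition says that the index is three, and the models of smaller index that have some other complete sufficient statistic are those in Theorem \ref{thm:class}.

Our negative results hold for all large $n$, but they do not locate the first $n$ at which completeness fails. It would be interesting to find this value for random dot product graphs as a function of the dimension. A second problem is to describe which estimators remain UMVU when no complete sufficient statistic exists.

\end{document}
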